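# The Best Contraction Factor of Cimmino's Method for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cimmino-like algorithm of Censor and Elfving depends on the inequalities chosen to describe the solution set and on their masses. We show that for every bounded polyhedron with interior points in $\mathbb R^n$, $n\ge2$, the infimum of its one-step contraction factor over all finite descriptions and all masses is exactly $1-2/n$. When all supporting inequalities are used, with uniform masses, the factor is at most $1-2/n$ on every compact convex set, so that in the plane one step reaches the set. No other fixed distribution of masses over the directions has this property.

## 1. INTRODUCTION

Censor and Elfving [4] carried the reflection method of Cimmino [5] over to linear inequalities. Their algorithm reflects the current point in the boundary of each half space that it violates, and moves to a weighted centroid of these reflections. A redundant inequality leaves the solution set unchanged, but it moves the centroid. One may therefore ask: *how fast is the algorithm on the best description of a given set, and how does the answer depend on the shape of the set?*

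We show that for full-dimensional polytopes the answer does not depend on the shape at all. First we give the algorithm all supporting half spaces of a closed convex set, with uniform masses. If their normals span a space of dimension $r\ge2$, each step covers exactly the fraction $2/r$ of the way to some point of the set.

Secondly, we return to finite systems. For a polytope with interior points in $\mathbb R^n$, no description has a one-step contraction factor below $1-2/n$, and suitable descriptions come within any $\varepsilon>0$ of this value. For integer data and fixed $n$ and $\varepsilon$, polynomially many inequalities suffice. Finally, we show that only the uniform masses achieve $1-2/n$ on all convex bodies at once.

The known linear rates of relaxation and simultaneous projection methods involve a condition number of the system, such as the constant of Hoffman [8]; see Agmon [1], Goffin [6], Leventhal and Lewis [10], and Necoara, Richtárik, and Patrascu [11]. Nonnegative combinations of the given inequalities are used in [11, 16], and linear preconditioners in [12]. Iusem and De Pierro [9] studied a version of the algorithm of [4] for finitely many convex sets. Butnariu and Flåm [3] averaged projections over infinite families, and Hermer, Luke, and Sturm [7] showed that a regularity condition is necessary for the linear convergence of independently sampled projections. For equations, optimal masses and the one-step solution of two orthogonal equations in the plane are discussed by Sharma [15]. The rates obtained here contain no regularity constant.

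The integration by parts behind our first theorem is the one that relates the two classical formulas for the Steiner point of a convex body [13]. Those formulas have also been used in online optimization [2]. Their connection with Cimmino's method appears to be new.

Our results concern the limits of the method. The descriptions are built from the faces of the set, and we do not propose their construction as a way of finding a first feasible point.

## 2. A CIMMINO-LIKE ALGORITHM FOR ALL SUPPORTING INEQUALITIES

Throughout, $n\ge2$, $S$ and $B$ are the unit sphere and the closed unit ball of $\mathbb R^n$, and $d(x,L)$ is the Euclidean distance from $x$ to $L$. Consider a system

$$\langle a_i,x\rangle\le b_i,\qquad \|a_i\|=1,\quad i=1,\dots,p, \tag{1}$$

with solution set $L\ne\varnothing$, and positive masses $m_i$ with sum $1$.

**ALGORITHM A** (Censor and Elfving [4]). Choose $x^0\in\mathbb R^n$. Let $I_k=\{i\mid\langle a_i,x^k\rangle>b_i\}$, and stop if this set is empty. Otherwise,

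$$x^{k+1}=x^k-\frac2{\mu_k}\sum_{i\in I_k}m_i\bigl(\langle a_i,x^k\rangle-b_i\bigr)a_i, \tag{2}$$

where $\mu_k=\sum_{i\in I_k}m_i$ if $|I_k|\ge2$, and $\mu_k=1$ if $|I_k|=1$.

The *contraction factor* of the system and its masses is

$$q\triangleq\sup_{x^0\notin L}\frac{d(x^1,L)}{d(x^0,L)}.$$

It can be arbitrarily close to $1$. For the wedge $\delta x_1\pm x_2\le0$, $0<\delta<1$, with equal masses and $x^0=(1,0)$, each step multiplies the distance by $(1-\delta^2)/(1+\delta^2)$.

Now let $L\ne\mathbb R^n$ be any nonempty closed convex set, with support function $h(u)=\sup_{z\in L}\langle u,z\rangle$. For $x\notin L$ define the *violation* and the set of *violated directions* by

$$v(u)\triangleq\langle u,x\rangle-h(u)=\inf_{z\in L}\langle u,x-z\rangle,\qquad I\triangleq\{u\in S\mid v(u)>0\}.$$

Their dependence on $x$ is suppressed. The function $v$ is positively homogeneous and superadditive, hence concave. Let $Px$ be the point of $L$ nearest to $x$, and put $d=d(x,L)$ and $\nu=(x-Px)/d$. Then

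$$v(u)\le d\langle u,\nu\rangle\le d\|u\|,\qquad v(\nu)=d. \tag{3}$$

For $u\in I$, the reflection of $x$ in the hyperplane $\langle u,\cdot\rangle=h(u)$ is $x-2v(u)u$. If $m$ is a finite Borel measure on $S$ with $m(I)>0$, the centroid of these reflections is

$$T_mx\triangleq x-\frac2{m(I)}\int_Iv(u)\,u\,dm(u). \tag{4}$$

None of the reflections increases the distance to a point of $L$. Together with (3), this gives

$$\|T_mx-x\|\le2d,\qquad \|T_mx-z\|\le\|x-z\|\quad(z\in L). \tag{5}$$

Let $N=\{u\mid h(u)<\infty\}$, let $V$ be the span of this convex cone, and call $r=\dim V$ the *rank* of $L$. For bounded $L$ we have $r=n$, and for the system (1), $r$ is the rank of its matrix. Denote by $\sigma$ the uniform probability measure on $S\cap V$.

**ALGORITHM B.** Choose $x^0\in\mathbb R^n$. If $x^k\in L$, stop. Otherwise, $x^{k+1}=T_\sigma x^k$.

**THEOREM 1.** *Let $L$ be a nonempty closed convex set of rank $r\ge2$. For every $x\notin L$ we have $\sigma(I)>0$, and there is a point $z\in L$ such that*

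$$T_\sigma x=\Bigl(1-\frac2r\Bigr)x+\frac2r\,z. \tag{6}$$

*Consequently Algorithm B stops at, or converges to, a point of $L$, and*

$$d(x^{k+1},L)\le\Bigl(1-\frac2r\Bigr)d(x^k,L). \tag{7}$$

*If $r=2$, it stops after at most one step.*

In particular, the wedge above is reached in one step, however thin it is. By (6), a valid inequality that is once satisfied is never violated again. Equality holds in (7) when $L$ is an affine subspace.

The division by the violated mass, introduced in [4], is essential. For $L=B$ we have $\sigma(I)\to0$ as $d\to0$. Without the division the step would have length $o(d)$, and convergence would be sublinear.

## 3. THE BEST DESCRIPTION AND THE BEST MASSES

Let $L$ be a polytope with interior points, and let (1) list its $p$ facet inequalities. To bound the size of a good description we need a condition number.

For a nonempty face $F$ put $\rho_F(x)=d(x,F)$, and put $\rho_\varnothing(x)=d(x,L)+\operatorname{diam}L$. For an index set $J$ let $F_J=\{z\in L\mid\langle a_i,z\rangle=b_i,\ i\in J\}$. Fix $H\ge2$ such that

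$$\rho_{F_J}(x)\le H\max\Bigl\{d(x,L),\ \max_{i\in J}|\langle a_i,x\rangle-b_i|\Bigr\} \tag{8}$$

for all $x$ and all $J\neq\varnothing$. Such an $H$ exists. If $F_J\ne\varnothing$, (8) follows from Hoffman's bound [8]. If $F_J=\varnothing$, the maximum in (8) is at least the smallest possible maximal violation of the system defining $F_J$. This is the positive optimal value of a linear program in $n+1$ variables.

Suppose that, before normalization, the data are integers of modulus at most $2^\ell$, $\ell\ge1$. Then one may take $\log H\le c(n)\ell$. Indeed, for an integer matrix whose subdeterminants have modulus at most $\Delta$, Hoffman's bound holds in the maximum norm with constant $n\Delta$ [14, Theorem 10.5]. Cramer's rule bounds the diameter of $L$ from above and the optimal values just mentioned from below.

**THEOREM 2.** *Let $L\subset\mathbb R^n$ be a polytope with interior points and $p$ facets.*

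(i) *For every finite system with solution set $L$ and every choice of masses, Algorithm A has $q\ge1-2/n$.*

(ii) *For every $\varepsilon\in(0,1)$ there are a finite system with solution set $L$ and masses for which Algorithm A has $q\le1-2/n+\varepsilon$. The system has at most $p^{\,c}(\log_2H)^{n-1}$ inequalities, counted with repetitions, where $c$ depends only on $n$ and $\varepsilon$.*

Thus the conditioning disappears from the rate, and it enters the size of the system only through a power of its logarithm. We do not claim that this size is the smallest possible.

The masses in Theorem 2 depend on $L$. If they must be chosen before $L$ is known, there is just one optimal choice.

**THEOREM 3.** *Let $m$ be a Borel probability measure on $S$. Suppose that $m(I)>0$ and $d(T_mx,L)\le(1-2/n)\,d(x,L)$ for every compact convex set $L$ with interior points and every $x\notin L$. Then $m$ is the uniform measure.*

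## 4. CONVERGENCE

Theorem 1 will follow from an inequality that holds separately for each valid constraint. We write $v_+=\max\{v,0\}$.

**PROPOSITION 1.** *Let $L$ be a nonempty closed convex set of rank $r\ge1$, and let $x\notin L$. Then $\sigma(I)>0$, and for every $a\in N$,*

$$r\int_Iv(u)\langle u,a\rangle\,d\sigma(u)\ \ge\ v(a)\,\sigma(I). \tag{9}$$

*Proof.* Choose a basis $e_1,\dots,e_r$ of $V$ in $N$. By superadditivity,

$$v\Bigl(\nu+\sum s_ie_i\Bigr)\ge d+\sum s_iv(e_i)>0$$

for all small $s_i\ge0$. Hence the cone $C=\{u\in V\mid v(u)>0\}$ has interior points in $V$, and $\sigma(I)>0$.

For $t>0$ and $u\in V$ we have

$$v_+(u+ta)\ge v_+(u)+t\,v(a)\,\mathbf 1_C(u).$$

On $C$ this follows from superadditivity, and off $C$ the right side is zero. Multiply by $g(u)=e^{-\|u\|^2/2}$, integrate over $V$, and translate the variable on the left. We obtain

$$\int_Vv_+(u)\,\frac{g(u-ta)-g(u)}t\,du\ \ge\ v(a)\int_Cg(u)\,du.$$

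Since $0\le v_+(u)\le d\|u\|$, dominated convergence applies as $t\downarrow0$, and

$$\int_Cv(u)\langle u,a\rangle g(u)\,du\ \ge\ v(a)\int_Cg(u)\,du.$$

Polar coordinates turn this into (9), because

$$\int_0^\infty s^{r+1}e^{-s^2/2}\,ds=r\int_0^\infty s^{r-1}e^{-s^2/2}\,ds.\qquad∎$$

*Proof of Theorem 1.* Put

$$z=x-\frac r{\sigma(I)}\int_Iv(u)\,u\,d\sigma(u).$$

By (9), $\langle a,z\rangle\le\langle a,x\rangle-v(a)=h(a)$ for every $a\in N$. Thus $z\in L$, and (6) holds. Convexity of $d(\cdot,L)$ gives (7). By (5) and (7) the step lengths are summable, so an infinite sequence of iterates converges to a point of $L$. ∎

For compact $L$ the point $z$ has a simple meaning. The Steiner point of $L$ is $n\int h(u)u\,d\sigma=\int\nabla h\,d\sigma$ [13]. Subtracting this identity from the same identity for $\operatorname{conv}(L\cup\{x\})$ shows that $z$ is the mean of the points at which the violated hyperplanes touch $L$.

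Proposition 1 also gives a rate for a row-action method.

**COROLLARY 1.** *Under the assumptions of Proposition 1, draw $u$ from $\sigma$ conditioned on $I$, and put $x'=x-\lambda v(u)u$, where $0<\lambda<2$. Then*

$$\mathbb E\,d(x',L)^2\le\Bigl(1-\frac{\lambda(2-\lambda)}r\Bigr)d(x,L)^2.$$

*Proof.* By (3),

$$\|x'-Px\|^2=d^2-2\lambda d\,v(u)\langle u,\nu\rangle+\lambda^2v(u)^2\le d^2-\lambda(2-\lambda)\,d\,v(u)\langle u,\nu\rangle.$$

Take expectations and apply (9) with $a=\nu$. ∎

## 5. FINITE SYSTEMS

We begin with the lower bound.

*Proof of Theorem 2(i).* Let $a_i$, $b_i$, $m_i$ be the data of any finite description of $L$. The function

$$e\mapsto\sum_{i:\ \langle a_i,e\rangle>0}m_i\bigl(n\langle a_i,e\rangle^2-1\bigr)$$

has mean zero on $S$. It is therefore nonpositive at some $e$ that is orthogonal to no $a_i$. Take $x^0=se$ with $s$ large. Then $I_0=\{i\mid\langle a_i,e\rangle>0\}$, and this set is nonempty because $L$ is bounded. Since $\mu_0\ge\sum_{i\in I_0}m_i$, (2) gives

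$$\langle x^1,e\rangle\ge(1-2/n)s-O(1).$$

Now $d(x^1,L)\ge\langle x^1,e\rangle-h(e)$ and $d(x^0,L)=s+O(1)$. Let $s\to\infty$. ∎

Part (ii) does not follow by merely replacing $\sigma$ with a fine quadrature rule. Near a facet, $\sigma(I)$ tends to zero, and a fixed rule loses its relative accuracy. We first add masses on the lower-dimensional normal cones, so that the violated mass stays bounded below. Their sizes will be graded so that those which would spoil the step are always negligible.

In the rest of this section, (1) lists the facet inequalities. A *face* is any face other than $L$, including $\varnothing$, and $f$ is the number of faces. Each nonempty face is an intersection of at most $n$ facets, so $f\le(p+1)^n$. For a face $F$ we use the following notation:

- $j(F)=n-\dim F$, with $j(\varnothing)=n+1$.
- $L_F$ is the solution set of the inequalities of the facets containing $F$.
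- $N_F$ is the cone generated by the normals of those facets.
- $\sigma_F$ is the distribution of $u/\|u\|$ when $u$ is uniform in $N_F\cap B$.

In particular $L_\varnothing=L$, $N_\varnothing=\mathbb R^n$, and $\sigma_\varnothing=\sigma$. For a facet, $\sigma_F$ is a unit mass at its normal. The support function of $L_F$ equals $h$ on $N_F$ and $+\infty$ elsewhere. Hence $T_{\sigma_F}$ is the step of Algorithm B for the set $L_F$.

For $x\notin L$ put $t_F=\rho_F(x)/d\ge1$. If $F\ne\varnothing$, then $v(u)=\langle u,x-z\rangle$ for all $u\in N_F$ and $z\in F$, so $v$ is linear on $N_F$. For every face, including $\varnothing$, we have

$$|v|\le t_Fd\quad\text{on }N_F\cap B. \tag{10}$$

**LEMMA 1.** *Let $x\notin L$, and let $F$ and $G$ be faces.*

(a) *If $F,G\ne\varnothing$, then $t_{F\cap G}\le H\max\{t_F,t_G\}$.*

(b) *If $F\ne\varnothing$, then $\sigma_F(I)\le nH/t_F$.*

(c) *If $d(x,L_F)=d$, then $\sigma_F(I)\ge(1+t_F)^{-n}$.*

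*Proof.* (a) Apply (8) to the set of facets that contain $F$ or $G$, and use (10) with $v(a_i)=\langle a_i,x\rangle-b_i$.

(b) We may assume $t\triangleq t_F/H>1$. By (8), some facet containing $F$ has $|v(a_i)|\ge td$. By (3), this forces $v(a_i)\le-td$. Since $v$ is linear on $N_F$, the homothety with center $a_i$ and ratio $t/(1+t)$ maps $N_F\cap B$ into the part of that set where $v\le0$. Therefore

$$\sigma_F(I)\le1-\Bigl(\frac t{1+t}\Bigr)^n\le\frac nt.$$

(c) Here $Px$ is also the nearest point of $L_F$, so $\nu\in N_F$. By concavity, (3), and (10), every homothety with center $\nu$ and positive ratio less than $1/(1+t_F)$ maps $N_F\cap B$ into the part where $v>0$. Compare volumes. ∎

**PROPOSITION 2.** *For $\varepsilon\in(0,1)$ there are weights $1\le W_1\le\dots\le W_{n+1}\le(fH/\varepsilon)^{c(n)}$ such that the measure $m=\sum_FW_{j(F)}\sigma_F$ satisfies*

$$m(I)\ge1,\qquad d(T_mx,L)\le\Bigl(1-\frac2n+2\varepsilon\Bigr)d(x,L)$$

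*for every $x\notin L$.*

*Proof.* Put $W_0=K_1=1$, and for $j=1,\dots,n+1$ define

$$W_j=\frac f\varepsilon(1+K_j)^nW_{j-1},\qquad R_j=\frac f\varepsilon\,nHW_j,\qquad K_{j+1}=HR_j. \tag{11}$$

The three sequences increase, $R_j\ge\max\{K_j,3\}$, and the bound on $W_{n+1}$ follows by induction. Every $x\notin L$ violates a facet inequality, so $m(I)\ge W_1\ge1$.

Fix $x\notin L$. Among the faces $G$ with $t_G\le K_{j(G)}$, choose one for which $j\triangleq j(G)$ is largest. Such faces exist, since a facet containing $Px$ has $t_G=1$.

*Step 1. Every $y\in L_G$ with $\|y-x\|\le3d$ belongs to $L$.*

This is clear if $G=\varnothing$. Otherwise, suppose $y\notin L$. The segment from $Px$ to $y$ lies in $L_G$, so it leaves $L$ through a facet $F$ that does not contain $G$. Then $t_F\le3$ and $j(F\cap G)>j$. Lemma 1(a) gives

$$t_{F\cap G}\le HR_j=K_{j+1}\le K_{j(F\cap G)},$$

contrary to the choice of $G$.

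It follows that $d(x,L_G)=d$. By Lemma 1(c) and (11),

$$m(I)\ge W_j(1+K_j)^{-n}=\frac f\varepsilon\,W_{j-1}. \tag{12}$$

*Step 2. If $F\subseteq G$ and $\sigma_F(I)>0$, then $d(T_{\sigma_F}x,L)\le(1-2/n)d$.*

We have $L\subseteq L_F\subseteq L_G$. If $L_F$ has rank at least $2$, Theorem 1 gives a point $y\in L_F$ with $\|y-T_{\sigma_F}x\|\le(1-2/n)d$. If it has rank $1$, it is a half space, and we take the reflection $y=T_{\sigma_F}x\in L_F$. In either case $\|y-x\|\le3d$ by (5), so $y\in L$ by Step 1.

*Step 3. The faces $F\not\subseteq G$ contribute at most $2\varepsilon\,m(I)$ to $m(I)$.*

Those with $j(F)<j$ contribute at most $fW_{j-1}$, which is at most $\varepsilon\,m(I)$ by (12).

Let $F\not\subseteq G$ have $j(F)\ge j$. Then $F$ and $G$ are nonempty, and $j(F\cap G)>j(F)$. If $t_F\le R_{j(F)}$, Lemma 1(a) would give

$$t_{F\cap G}\le HR_{j(F)}=K_{j(F)+1}\le K_{j(F\cap G)},$$

again contrary to the choice of $G$. Hence $t_F>R_{j(F)}$, and Lemma 1(b) gives $W_{j(F)}\sigma_F(I)\le\varepsilon/f$. Together these faces contribute at most $\varepsilon\le\varepsilon\,m(I)$.

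*Step 4. Conclusion.*

By (4), $T_mx$ is a convex combination of the points $T_{\sigma_F}x$ with $\sigma_F(I)>0$, the coefficients being $W_{j(F)}\sigma_F(I)/m(I)$. By (5), each of these points is within $d$ of $L$. Steps 2 and 3 and the convexity of $d(\cdot,L)$ now give the result. ∎

*Proof of Theorem 2(ii).* Cut the cones $N_F$, $F\ne\varnothing$, by the coordinate hyperplanes, and take a barycentric subdivision of the resulting fan. Its cones $\Gamma$ are simplicial, and there are at most $(3^n(f+1)+1)^n\le p^{c(n)}$ of them. Each $\Gamma$ lies in an orthant, so its generators have nonnegative inner products. Each also lies in some $N_F$ with $F\neq\varnothing$, so $v$ is linear on it for every $x$.

Let $\sigma_\Gamma$ be the uniform probability measure on $\Gamma\cap S$. Every $\sigma_F$ is a convex combination of such measures. The measure of Proposition 2 therefore has the form

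$$m=\sum_\Gamma w_\Gamma\sigma_\Gamma,\qquad w_\Gamma\ge0,\qquad 1\le M\triangleq\sum_\Gamma w_\Gamma\le fW_{n+1}.$$

Apply Lemma A1 of the Appendix to each $\Gamma$, with $\eta=\varepsilon/(8c_n)$ and $\tau=\eta/M$, where $c_n$ is the constant of that lemma. This yields a finitely supported measure $m'=\sum w_\Gamma\sigma'_\Gamma$. Since $m(I)\ge1$, for every $x\notin L$ we have

$$|m'(I)-m(I)|\le\frac\varepsilon4\,m(I),\qquad\Bigl\|\int_Iv(u)u\,d(m'-m)\Bigr\|\le\frac\varepsilon4\,m(I)\,d.$$

In particular $m'(I)>0$. Using $\|\int_Iv(u)u\,dm'\|\le m'(I)\,d$, we obtain $\|T_{m'}x-T_mx\|\le\varepsilon d$.

Take the inequalities $\langle u,x\rangle\le h(u)$ for $u$ in the support of $m'$. They hold on $L$, and every $x\notin L$ violates one of them, so their solution set is $L$. List each one twice, with half its mass on each copy, and normalize the masses. Then $|I_k|\ne1$ at every step, and Algorithm A is the iteration of $T_{m'}$. Hence $q\le1-2/n+3\varepsilon$.

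The number of inequalities is at most

$$2np^{c(n)}\bigl(2+\log_{1+\eta}(M/\eta)\bigr)^{n-1}.$$

Since $\log M\le(c(n)+1)\log(fH/\varepsilon)$ and $p\ge3$, this has a bound of the asserted form. Replace $\varepsilon$ by $\varepsilon/3$. ∎

## 6. THE UNIFORM MASSES AS THE ONLY UNIVERSAL CHOICE

Here we prove Theorem 3 by testing the masses on flat sets. In this section $\sigma$ is the uniform probability measure on $S$.

*Proof of Theorem 3.* Let $\nu\in S$ and $s>0$, and let $K\subset\nu^\perp$ be a compact convex set containing $0$, with support function $h_K$. Put $v(u)=s\langle u,\nu\rangle-h_K(u)$.

Apply the hypothesis to $x=s\nu$ and $L=K+\delta B$, where $0<\delta<s$. The violation on $S$ is $v-\delta$. Also $d(x,L)=s-\delta$, and $d(y,L)\ge\langle y,\nu\rangle-\delta$ for all $y$. Thus

$$n\int(v-\delta)_+\langle u,\nu\rangle\,dm\ge(s-\delta)\,m\{v>\delta\}.$$

Letting $\delta\downarrow0$, we get

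$$n\int v_+(u)\langle u,\nu\rangle\,dm(u)\ \ge\ s\,m\{v>0\}. \tag{13}$$

The inequalities (13) are linear in $m$, and their family is invariant under rotations. They therefore hold for the average $m_\psi$ of the rotated copies of $m$ against any smooth probability density $\psi$ on $SO(n)$. This average has a smooth density $\omega$ with respect to $\sigma$, and it tends weakly to $m$ as $\psi$ concentrates at the identity. So it suffices to show that $\omega$ is constant.

Extend $\omega$ to $\mathbb R^n\setminus\{0\}$ as a homogeneous function of degree $0$. The function $\Phi=\omega v_+$ is Lipschitz and homogeneous of degree $1$. The divergence theorem on $B$ gives

$$n\int\Phi(u)\langle u,\nu\rangle\,d\sigma=\int\partial_\nu\Phi\,d\sigma.$$

Since $\partial_\nu v=s$, the right side equals $s\int_{\{v>0\}}\omega\,d\sigma+\int v_+\partial_\nu\omega\,d\sigma$. Hence (13) for $m_\psi$ reads

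$$\int v_+\,\partial_\nu\omega\,d\sigma\ge0. \tag{14}$$

Suppose $\gamma\triangleq\nabla\omega(\nu)\ne0$ for some $\nu\in S$. Euler's relation $\langle\nabla\omega(u),u\rangle=0$ shows that $\gamma\perp\nu$. It also shows that, for $u=\sqrt{1-\|w\|^2}\,\nu+w$ with $w\perp\nu$ small,

$$\partial_\nu\omega(u)=-\langle\gamma,w\rangle+O(\|w\|^2).$$

Let $Q\subset\nu^\perp$ be the ball of radius $1$ with center $\gamma/(2\|\gamma\|)$. Let $K$ be its polar in $\nu^\perp$, so that $h_K$ restricted to $\nu^\perp$ is the gauge of $Q$. Then $v(u)>0$ forces $\langle u,\nu\rangle>0$ and $w\in sQ$. Substituting $w=s\xi$ and letting $s\downarrow0$, we find, with a constant $c>0$,

$$\int v_+\,\partial_\nu\omega\,d\sigma=-c\,s^{n+1}\Bigl(\int_Q\bigl(1-h_K(\xi)\bigr)\langle\gamma,\xi\rangle\,d\xi+o(1)\Bigr).$$

The integral over $Q$ equals

$$\int_0^1\!\!\int_{tQ}\langle\gamma,\xi\rangle\,d\xi\,dt=\frac{\|\gamma\|\operatorname{vol}_{n-1}(Q)}{2(n+1)}>0.$$

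This contradicts (14) for small $s$. Therefore $\nabla\omega=0$ on $S$, and $\omega$ is constant. ∎

## APPENDIX

The following rounding lemma was needed in Section 5. Its main error term is relative to the violated mass, which is why a logarithmic grid suffices.

**LEMMA A1.** *There is a constant $c_n\ge1$, depending only on $n$, with the following property. Let $\Gamma\subset\mathbb R^n$ be a cone generated by linearly independent unit vectors $e_1,\dots,e_j$ with nonnegative inner products, and let $0<\eta,\tau<1$. Then there is a measure $\sigma'_\Gamma$, supported on at most $n(2+\log_{1+\eta}(1/\tau))^{n-1}$ points of $\Gamma\cap S$, such that*

$$|\sigma'_\Gamma(I)-\sigma_\Gamma(I)|\le\kappa,\qquad\Bigl\|\int_Iv(u)u\,d(\sigma'_\Gamma-\sigma_\Gamma)\Bigr\|\le\kappa d$$

*whenever $d>0$ and $v$ is linear with $v\le d$ on $\Gamma\cap S$. Here $I=\{u\in\Gamma\cap S\mid v(u)>0\}$ and $\kappa=c_n(\eta\,\sigma_\Gamma(I)+\tau)$.*

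*Proof.* Write $u=\sum s_ie_i$ with $s_i\ge0$. The norm $\|u\|$ is nondecreasing in each $s_i$. Hence the set $Q=\{s\ge0\mid\|u\|\le1\}$ lies between $[0,1/n]^j$ and $[0,1]^j$. The measure $\sigma_\Gamma$ is the distribution of $u/\|u\|$ for $s$ uniform in $Q$.

Put $\bar s=\max s_i$, and discard $u$ if $\min s_i<\tau\bar s$. This happens with probability at most $n^{n+1}\tau$. Otherwise let $l_i\ge0$ be the least integer for which $s_i'\triangleq\bar s(1+\eta)^{-l_i}\le s_i$. Then

$$s_i'\le s_i\le(1+\eta)s_i'.$$

Put $u'=\sum s_i'e_i$ and $\hat u=u'/\|u'\|$. The vector $\hat u$ depends only on the direction of $u$. Let $\sigma'_\Gamma$ be the image of the retained part of $\sigma_\Gamma$ under $u\mapsto\hat u$. At least one $l_i$ is zero, and none exceeds $1+\log_{1+\eta}(1/\tau)$. This gives the bound on the support.

Write $v(u)=\alpha(s)-\beta(s)$, where

$$\alpha(s)=\sum_{v(e_i)>0}s_iv(e_i),\qquad\beta(s)=\sum_{v(e_i)\le0}s_i|v(e_i)|,$$

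and let $E_\theta=\{s\in Q\mid\alpha(s)>\theta\beta(s)\}$. If exactly one of $v(u)$ and $v(\hat u)$ is positive, then $s\in E_{1/(1+\eta)}\setminus E_{1+\eta}$.

Dividing by $1+\eta$ the coordinates $s_i$ with $v(e_i)\le0$ maps $E_\theta$ into $E_{(1+\eta)\theta}$, with Jacobian at least $(1+\eta)^{-n}$. Such a disagreement of signs therefore has probability at most

$$\bigl((1+\eta)^n-(1+\eta)^{-n}\bigr)\sigma_\Gamma(I)\le2^{n+1}\eta\,\sigma_\Gamma(I).$$

With the bound on the discarded part, this proves the first inequality.

In the second inequality, discarded directions and disagreements of sign contribute at most $d$ times their probability. It remains to consider unit vectors $u$ with $v(u)>0$ and $v(\hat u)>0$. For these, $\|u-u'\|\le\eta$, $\|u-\hat u\|\le2\eta$, and $\beta(s)<\alpha(s)\le nd$. Hence

$$|v(u)-v(u')|\le\eta\bigl(\alpha(s)+\beta(s)\bigr)\le2n\eta d,\qquad|v(u')-v(\hat u)|\le\eta d.$$

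It follows that $\|v(u)u-v(\hat u)\hat u\|\le(2n+3)\eta d$. These directions have probability at most $\sigma_\Gamma(I)$, which completes the proof. ∎
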